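# The Exact Cost of a Misspecified Density Ratio in Training Data Soft Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much is lost when drifting data are weighted using a misspecified model $\mathcal G$ of the joint density ratio $r$. Matsuno (2025) bounds the resulting excess risk by $U\min_{g\in\mathcal G}\|r-g\|_2$ plus sampling terms, where $U$ bounds the range of the loss. We determine the best possible replacement for this term. We assume i.i.d. samples, bounded ratios and finite $\mathcal G$, and consider high-probability guarantees in which the number of recent samples does not grow with the hypothesis space. The answer is $U\min_g\|r-g\|_\star$ for a norm that we identify, with a matching lower bound for every distribution of $|r-g|$ on $[0,1/4]$. Consequently, $L^2$ can be replaced by $L^p$ with the same coefficient if and only if $p\ge 3/2$, whereas weights taken from $\mathcal G$ require $p\ge2$. Knowing the hypothesis space in advance reduces the optimal term by a factor of exactly two.

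**Keywords:** Training data selection; density ratio estimation; misspecification; minimax lower bound

## 1. Introduction

Under data drift, a learner holds a few recent samples that reflect the present and many old samples that may not. Matsuno (2025) formulates the resulting task as *soft selection*. Each sample receives a nonnegative weight, and the weighted data are passed to a training procedure whose hypothesis space $\mathcal H$ is revealed only afterwards.

The method proposed there, TSJD, fits the ratio $r$ of the recent to the old joint density by least squares in a class $\mathcal G$. Theorem 15 of that paper bounds the excess cross-entropy of the trained model by

$$U\min_{g\in\mathcal G}\|r-g\|_2+\text{sampling terms}.\tag{1}$$

The first term does not shrink with more data, and it is especially pessimistic for the local drifts that motivate TSJD. If $\mathcal G$ misses a drift on a region of mass $\alpha$, the term has order $\sqrt\alpha$. Hypothesis selection (Bousquet et al., 2019) suggests the alternative $2U\min_g\|r-g\|_1$, which is better for local residuals and worse for diffuse ones. Neither bound identifies the true cost of a given residual, or the part of that cost caused by choosing weights before $\mathcal H$.

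We answer both questions for bounded losses and ratios and i.i.d. samples, in the regime where the recent data alone need not suffice to learn $\mathcal H$. Our contributions are the following.

- We define a norm with $\|u\|_\star\le\min\{2\|u\|_1,\|u\|_{3/2}\}$ and give a selector that replaces $\|\cdot\|_2$ by $\|\cdot\|_\star$ in (1) without seeing $\mathcal H$. It allows infinite $\mathcal G$ and keeps the rate of TSJD (Sections 3 and 4).
- We prove that this term is optimal for high-probability guarantees, for every distribution of $|r-g|$ on $[0,1/4]$. For finite $\mathcal G$, the optimal term with access to $\mathcal H$ is exactly half as large (Section 4).
- We derive the sharp constant for each $L^p$ norm, $1\le p\le2$. The exponent in (1) can be lowered to $3/2$ and no further. For weights taken from $\mathcal G$, it cannot be lowered at all (Sections 4 and 5).

The proofs are in the supplementary material, which follows the references.

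## 2. Preliminary

This section states the problem and reviews earlier work.

### 2.1. Problem Formulation

A sample is $z=(\mathbf x,y)$, with $\mathbf x\in\mathbb R^d$ and $y$ in a finite set. The old data $D_S$ are $n$ i.i.d. draws from $P$. Independently, the recent data $D_T$ are $N$ i.i.d. draws from $Q$. Let $r=dQ/dP$. All norms refer to $P$.

A model $h\in\mathcal H$ has loss $\ell_h(z)=-\log h(y|\mathbf x)$, risk $L(h)=\mathbb E_Q\ell_h$, and excess risk $\mathcal E(h)=L(h)-\inf_{\mathcal H}L$. The Rademacher complexity of a class $\mathcal F$ is $\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i\le m}\epsilon_if(z_i)$, with $z_i\sim P$ and fair signs $\epsilon_i$. We make the usual measurability assumptions.

**Assumption 1 (Boundedness)** *Members of $\mathcal G$ take values in $[0,G]$, where $G\ge1$. All losses $\ell_h(z)$ lie in one interval of length $U$.*

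**Definition 1 (Selectors)** *A selector is a possibly randomized map from the data and $\mathcal G$ to weights $W=(w_t)\in\mathbb R_{\ge0}^{n+N}$. The trained model $\widehat h$ is a minimizer of $\sum_tw_t\ell_h(z_t)$ over $\mathcal H$, assumed to exist. A selector is*

- *informed if it may also use $\mathcal H$ and run the training procedure;*
- *blind if it may not;*
- *in-class if it is blind and its weights on $D_S$ are proportional to some data-dependent $\widehat g\in\mathcal G$. Its weights on $D_T$ are unrestricted.*

Matsuno (2025, Remark 2) requires blind selectors, and TSJD is in-class.

**Definition 2 (Attainable term)** *Let $\Psi(u)$ depend only on the law of $|u|$. A type of selector attains $\Psi$ if, for every $G$, finite $\mathcal G$ and $\varepsilon,\delta\in(0,1)$, there are an $N$ and a selector of that type with the following property. For every sequence $\rho_m\to0$ and all sufficiently large $n$,*

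$$\Pr\Big[\mathcal E(\widehat h)\le U\big(\min_{g\in\mathcal G}\Psi(r-g)+\varepsilon\big)\Big]\ge1-\delta$$

*whenever $r\le G$ and $\mathfrak R_m(\ell\circ\mathcal H)\le U\rho_m$ for all $m$.*

**Remark 3** *Here $n$ may depend on the complexity of $\mathcal H$, but $N$ may not. Without this restriction, one could discard the old data and attain $\Psi=0$. The sampling terms in (1) do contain $\mathfrak R_N(\mathcal H)$. Our upper bounds remove that dependence.*

### 2.2. Related Works

**Importance Weighting.** Least-squares ratio fitting is due to Kanamori et al. (2009). Gopalan et al. (2022) construct multicalibrated weights with set-wise guarantees. Amortila et al. (2024) study misspecification of the predictor, rather than of the ratio, under covariate shift. Chen and Feng (2026) give an exact conversion from mixture hinge risk to target hinge risk for a fixed pair of distributions and a fixed mixing weight.

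**Hypothesis Selection.** For density estimation in $L^1$, the optimal approximation factor is 3 for proper and 2 for improper estimators (Yatracos, 1985; Chan et al., 2014; Bousquet et al., 2019). Bousquet et al. (2021) reach factor 2 with nearly optimal sample size. Kale et al. (2026) and Aamand et al. (2026) reach it with optimal sample size, using multiplicative weights and pointwise weighted quantiles; see also Zou (2026).

These are the closest results to ours. Our estimator has the same structure as the last three, with threshold tests at all scales. Our lower bound uses the standard device of hiding a random pattern from a sample without collisions. The new elements are the exact value for each residual law, a lower bound on the risk of the *trained model* under arbitrary weights, and the exact price of not knowing $\mathcal H$.

**Calibration and Conditional Centering.** Our informed selector uses the boosting argument of Hébert-Johnson et al. (2018), with a test on the trained model's own loss as in Gopalan et al. (2023). The norm $\|\cdot\|_\star$ is related to conditional centering, whose $L^p\to L^p$ norm is studied by Shargorodsky and Sharia (2024). The maximization of Bernoulli central moments in Lemma 5 is classical.

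## 3. Proposed Method

Section 3.1 defines the norm and our tests. Sections 3.2 and 3.3 give the blind and informed selectors.

### 3.1. Notation and the Residual Norm

**Definition 4** *A sign pair is a random pair $(\mu,\sigma)$ with $\sigma\in\{\pm1\}$ and $\mathbb E[\sigma\mid\mu]=\mu$. For an integrable random variable $u$ and $\kappa\in\{1,2\}$, let*

$$\|u\|_{[\kappa]}:=\sup\mathbb E\big[\,|u|\,|\sigma-\kappa\mu|\,\big],\qquad \|u\|_\star:=\|u\|_{[1]},$$

*where the supremum is over all couplings of $|u|$ with a sign pair.*

These quantities depend only on the law of $|u|$. They are norms on $L^1(P)$, because any coupling with $|u(z)|$ lifts to a coupling with $z$.

For $1<p\le2$ and $q=p/(p-1)$, define

$$c_\kappa(p):=\max_{0\le\mu\le1}\Big(\tfrac{1+\mu}2|1-\kappa\mu|^q+\tfrac{1-\mu}2(1+\kappa\mu)^q\Big)^{1/q},\qquad c_\kappa(1):=1+\kappa.\tag2$$

**Lemma 5** *Let $1\le p\le2$.*

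*(a) $\|u\|_1\le\|u\|_{[\kappa]}\le c_\kappa(p)\|u\|_p$, and $c_\kappa(p)$ is optimal even among bounded $u$.*

*(b) $c_\kappa(p)=1$ if and only if $p\ge1+\kappa/2$.*

*(c) If $P(A)=\alpha\le1/4$, then $\|\mathbb I_A\|_\star=2\alpha(1-\alpha)$.*

For an integer $B\ge1$ and $\gamma=G/B$, our *threshold tests* are

$$\varphi_k(v):=\operatorname{sgn}(v)\min\{1,(|v|/\gamma-k+1)_+\},\qquad k\in[B].$$

Each is odd, continuous, nondecreasing, and affine between consecutive points of $\gamma\mathbb Z$.

### 3.2. Algorithm of the Blind Selector

Let $\tau=\min\{N,\lfloor n/4\rfloor\}$ and assume $\tau\ge3$. Split $D_S$ into $S_0,S_1,S_2$, of sizes $\tau$, $\tau$ and $n'=n-2\tau\ge n/2$. Let $z_1,\dots,z_\tau$ be recent samples, and let $z'_1,\dots,z'_\tau$ enumerate $S_1$.

**Algorithm 1** (Blind selector)

*Step 1.* If $\mathcal G$ is finite, set $\mathcal G_0=\mathcal G$. Otherwise choose a finite $\mathcal G_0\subseteq\mathcal G$ that minimizes, to within $G/\sqrt\tau$,

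$$\Gamma(\mathcal G_0):=\sup_{g\in\mathcal G}\min_{g'\in\mathcal G_0}\|g-g'\|_{L^2(S_0)}+G\sqrt{\log|\mathcal G_0|/\tau}.$$

*Step 2.* Set $B=\tau$ and $\eta=\sqrt{\log(\tau|\mathcal G_0|)/(2G^2\tau)}$. For $j=1,\dots,\tau$, let $\pi_j$ be the distribution on $\mathcal G_0\times[B]$ proportional to $\exp(\eta\sum_{i<j}a_i(g,k))$. Define $f_j(z)$ as the smallest $w\in[0,G]$ with

$$\sum_{g,k}\pi_j(g,k)\,\varphi_k(g(z)-w)=0,\tag3$$

and set

$$a_j(g,k)=\varphi_k\big((g-f_j)(z_j)\big)-f_j(z_j')\,\varphi_k\big((g-f_j)(z'_j)\big).$$

*Output.* Give each $z\in S_2$ the weight $\widehat r(z):=\frac1\tau\sum_jf_j(z)$, and all other samples weight zero.

Equation (3) has a solution, since its left side is continuous in $w$, nonnegative at $0$, and nonpositive at $G$.

### 3.3. Algorithm of the Informed Selector

Let $\bar\ell_h$ be $\ell_h$ minus the midpoint of the loss interval, so $|\bar\ell_h|\le U/2$. For finite $\mathcal G$ and $\varepsilon,\delta\in(0,1)$, set

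$$B=\Big\lceil\frac G\varepsilon\Big\rceil,\quad \nu=\Big\lfloor\frac G{\varepsilon^2}\Big\rfloor+1,\quad m_0=\Big\lceil\frac{8G^2}{\varepsilon^2}\log\frac{4\nu(B|\mathcal G|+1)}\delta\Big\rceil,\quad m_1=\Big\lfloor\frac n{2\nu}\Big\rfloor.$$

**Algorithm 2** (Informed selector) Start with $f=0$ and repeat the following at most $\nu$ times.

*Step 1.* Train a model $h$ on $m_1$ fresh old samples weighted by $f$.

*Step 2.* Take the tests $\phi=\varphi_k(g-f)$ for $g\in\mathcal G$ and $k\in[B]$, together with $\phi=2\bar\ell_h/U$. Estimate each $\mathbb E_Q\phi-\mathbb E_P[f\phi]$ from $m_0$ fresh samples of each kind.

*Step 3.* If some estimate exceeds $2\varepsilon$, replace $f$ by $f+\varepsilon\phi$ for that test, clipped to $[0,G]$. Otherwise stop.

*Output.* Return the weights used in the last Step 1, with zero on all other samples.

## 4. Theoretical Analysis

Assumption 1 holds throughout, and $C$ denotes a universal constant. We write

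$$\Delta_m(\delta):=4G\,\mathfrak R_m(\ell\circ\mathcal H)+GU\sqrt{2\log(1/\delta)/m}.$$

### 4.1. Main Result

**Theorem 6 (Blind upper bound)** *For any fixed $\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every model trained with the weights of Algorithm 1 satisfies*

$$\mathcal E(\widehat h)\le U\inf_{g\in\mathcal G}\|r-g\|_\star+U\varepsilon_\tau+\Delta_{n'}(\delta/3),$$

*where*

$$\varepsilon_\tau=\begin{cases}7G\sqrt{\log(3\tau|\mathcal G|/\delta)/\tau}&\text{if }\mathcal G\text{ is finite},\\[2pt] C\big(\sqrt{G\,\mathfrak R_\tau(\mathcal G)}+G(\log(6/\delta)/\tau)^{1/4}\big)&\text{otherwise.}\end{cases}$$

If both Rademacher complexities are $O(m^{-1/2})$, the sampling terms are $O(N^{-1/4}+n^{-1/4})$, as in Matsuno (2025, Corollary 8).

**Theorem 7 (Informed upper bound)** *Let $\mathcal G$ be finite, $r\le G$, $N\ge\nu m_0$ and $n\ge2\nu m_0$. Suppose training is a deterministic function of the positively weighted samples and their weights. With probability at least $1-\delta$, Algorithm 2 gives*

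$$\mathcal E(\widehat h)\le\frac U2\Big(\min_{g\in\mathcal G}\|r-g\|_\star+7\varepsilon\Big)+\Delta_{m_1}\Big(\frac\delta{2\nu}\Big).$$

**Theorem 8 (Lower bounds)** *Let $R$ be a random variable with values in $[0,b]$, where $0<b\le1/4$. Let $U>0$ and $\varepsilon\in(0,1/4)$. For each case below, there are a binary-label distribution $P$ and a class $\mathcal G$ of at most two density ratios, bounded by 2, with the following property. For all $N,n\ge1$ and every selector of the stated type, there are nonrandom $Q$ and $\mathcal H$ such that*

- *$P$ and $Q$ have the same input marginal, and $r\le2$;*
- *$|r-g|$ has the law of $R$ for some $g\in\mathcal G$;*
- *$\mathfrak R_m(\ell\circ\mathcal H)\le C_{b,\varepsilon}UN\sqrt{\log(2m)/m}$ for all $m$;*

*and the corresponding conclusion holds.*

*(a) Informed: $\mathcal E(\widehat h)\ge\frac U2(\|R\|_\star-\varepsilon)$ with probability at least $1-\varepsilon$.*

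*(b) Blind: $\mathcal E(\widehat h)\ge U(\|R\|_\star-\varepsilon)$ with probability at least $\frac12-\varepsilon$.*

*(c) In-class, provided $n\ge n_0(N,b,\varepsilon)$: $\mathcal E(\widehat h)\ge U((1-4b)\|R\|_{[2]}-\varepsilon)$ with probability at least $\frac12-\varepsilon$.*

*In (b) and (c), the bound holds for every minimizer if $W\ne0$, and for some minimizer if $W=0$. With $U$ replaced by 1, all three bounds also hold for the zero-one risk in excess of the best member of $\mathcal H$.*

**Corollary 9** *In the sense of Definition 2, and with deterministic training for informed selectors, the following hold.*

*(a) Blind selectors attain $\|\cdot\|_\star$, and informed selectors attain $\frac12\|\cdot\|_\star$. No term attained by the same type is smaller at any $u$ with $|u|\le1/4$.*

*(b) For $1\le p\le2$, the least $c$ for which $c\|\cdot\|_p$ is attained is $c_1(p)$ for blind selectors and $c_1(p)/2$ for informed selectors. For in-class selectors, $c\ge c_2(p)$ is necessary.*

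*(c) Blind selectors attain $\|\cdot\|_p$ exactly when $p\ge3/2$. In-class selectors attain it exactly when $p\ge2$.*

**Remark 10** *Thus the exponent 2 in (1) is optimal for weights of the form used by TSJD, but not for the problem TSJD addresses. The lower bounds are worst-case in $\mathcal H$, and their hypothesis spaces need not contain the true conditional distribution. We do not claim optimality for convex or well-specified $\mathcal H$, nor for the bound relative to the Bayes error in Matsuno (2025, Theorem 7).*

The next two subsections give the ingredients of the upper bounds.

### 4.2. Error Bound of $\widehat r$

The main step shows that passing the threshold tests controls the $L^1$ error. We apply it with $e=r-f$ and $v=g-f$, so that $e-v=r-g$.

**Lemma 11** *Let $e$ be integrable and $|v|\le G$, on a common probability space. If $\varepsilon\ge0$ and $\mathbb E[\varphi_k(v)e]\le\varepsilon$ for all $k\in[B]$, then*

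$$\mathbb E|e|\le\|e-v\|_\star+\varepsilon+\gamma.$$

**Lemma 12** *Given $S_0$, with probability at least $1-\delta$,*

$$\|r-\widehat r\|_1\le\min_{g\in\mathcal G_0}\|r-g\|_\star+7G\sqrt{\log(\tau|\mathcal G_0|/\delta)/\tau}.$$

**Lemma 13** *Let $\mathcal G$ be infinite and put $\rho^2=G\mathfrak R_\tau(\mathcal G)+G^2\sqrt{\log(2/\delta)/\tau}$. With probability at least $1-\delta$,*

$$\sup_{g\in\mathcal G}\min_{g'\in\mathcal G_0}\|g-g'\|_2+G\sqrt{\log|\mathcal G_0|/\tau}\le C\rho.$$

### 4.3. Error Bound of the Trained Model

**Lemma 14** *Fix a function $f$ with values in $[0,G]$. Let $\widehat h$ be trained on $m$ i.i.d. old samples weighted by $f$. With probability at least $1-\delta$,*

$$\mathcal E(\widehat h)\le\mathbb E_P[(r-f)\bar\ell_{\widehat h}]+\frac U2\|r-f\|_1+\Delta_m(\delta).\tag4$$

**Remark 15** *Equation (4) explains the factor two. Its first term is at most $\frac U2\|r-f\|_1$. An informed selector can estimate that term and make it small, because it can observe $\widehat h$. A blind selector cannot.*

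## 5. Numerical Examples

The values in this section are computed analytically.

**Sharp constants.** Table 1 evaluates Corollary 9. For $q=4$, the expression inside (2) is $1+2\mu^2-3\mu^4$ when $\kappa=1$, and $1+16\mu^2-16\mu^4$ when $\kappa=2$. For $q=3$ and $\kappa=2$, it is $1+6\mu^2-8\mu^4$ on $[0,\frac12]$ and $5\mu-4\mu^3$ on $[\frac12,1]$.

Table 1: Coefficient of $U\min_g\|r-g\|_p$.

| Selector | $p=1$ | $p=4/3$ | $p=3/2$ | $p=2$ |
|---|---|---|---|---|
| Informed (exact) | 1 | $\approx0.537$ | 1/2 | 1/2 |
| Blind (exact) | 2 | $(4/3)^{1/4}\approx1.075$ | 1 | 1 |
| In-class (lower bound) | 3 | $5^{1/4}\approx1.495$ | $\sqrt{5/3}\approx1.291$ | 1 |

**A local residual.** TSJD can actually incur the order $\sqrt\alpha$ in (1). Under $P$, let $x$ be uniform on $[0,1)$ and $y$ an independent fair sign. For $0<\alpha\le1/4$ and $\beta=\sqrt\alpha/4$, take

$$r=1+\beta y,\qquad g_1=r-y\,\mathbb I[x<\alpha],\qquad g_2=1-2\beta y.$$

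Both members of $\mathcal G=\{g_1,g_2\}$ are normalized. Their squared errors are $\alpha$ and $9\alpha/16$, so TSJD selects $g_2$ with probability tending to one as $N,n\to\infty$.

TSJD weights the two samples equally, so its weighted label mean tends to $(\beta-2\beta)/2<0$. If $\mathcal H$ consists of the two constant logits $\pm U$, it returns $-U$, with excess risk $U\sqrt\alpha/4$. By Theorem 6 and Lemma 5(c), the limiting excess risk of Algorithm 1 is at most $2U\alpha$.

## 6. Conclusion

We determined the worst-case cost of a misspecified ratio model in soft selection, for bounded i.i.d. problems in which the old data must carry the training. The cost is $U\|r-g\|_\star$ when the weights precede the hypothesis space, and half of that otherwise. The exact in-class constant for $1<p<2$ remains open.

## Supplementary Material

Throughout, $\operatorname{sgn}(0)=1$.

### A. Proof of Lemma 5

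(a) Taking $\mu=0$ gives the first inequality. For $p>1$, conditioning on $\mu$ shows that $\|\sigma-\kappa\mu\|_q\le c_\kappa(p)$, and Hölder's inequality gives the second. Equality holds for a constant maximizing $\mu$ and $u=|\sigma-\kappa\mu|^{q-1}$. For $p=1$, use $|\sigma-\kappa\mu|\le1+\kappa$. This is sharp for $u=\mathbb I[\sigma=-1]$ and constant $\mu\uparrow1$.

(b) We have $\mathbb E[|\sigma-\mu|^3\mid\mu]=1-\mu^4$ and $\mathbb E[(\sigma-2\mu)^2\mid\mu]=1$. By monotonicity of norms, $c_\kappa(p)=1$ when $q\le1+2/\kappa$, that is, when $p\ge1+\kappa/2$. Near $\mu=0$, the expression inside (2) equals

$$1+\tfrac12q\kappa\big(\kappa(q-1)-2\big)\mu^2+O(\mu^4).$$

It therefore exceeds 1 for small $\mu>0$ when $q>1+2/\kappa$.

(c) For the lower bound, take $\mu=1-2\alpha$ and $\sigma=-1$ exactly on $A$. For the upper bound, put $\lambda=2-4\alpha\ge1$ and $\beta=(1-|\mu|)/2$. Given $\mu$, the variable $|\sigma-\mu|$ equals $2-2\beta$ with probability $\beta$, and is otherwise at most 1. Hence

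$$\mathbb E[\mathbb I_A|\sigma-\mu|]\le\lambda\alpha+\mathbb E(|\sigma-\mu|-\lambda)_+=\lambda\alpha+\mathbb E[\beta(4\alpha-2\beta)_+]\le2\alpha-2\alpha^2.\qquad\square$$

### B. Proofs of Lemmas 11–14

**Proof of Lemma 11.** Let $\sigma=\operatorname{sgn}(e)$. Round $v$ randomly to a neighboring point $\tilde v\in\gamma\mathbb Z$, so that $\mathbb E[\tilde v\mid e,v]=v$. Since $\varphi_k$ is affine between grid points,

$$\mathbb E[\varphi_k(\tilde v)e]=\mathbb E[\varphi_k(v)e]\le\varepsilon.$$

Multiply $(e,v,\tilde v,\sigma)$ by one independent fair sign. This preserves the display, $\mathbb E|e|$ and the law of $|e-v|$, and it makes the joint law symmetric.

Let $F$ minimize $\mathbb E(\sigma-F(\tilde v))^2$ among nondecreasing functions on the finite support of $\tilde v$. Put $\mu=F(\tilde v)$. Three facts follow.

1. Adding a small constant of either sign on one level set of $F$ preserves monotonicity. Thus $\mathbb E[\sigma\mid\mu]=\mu$, so $(\mu,\sigma)$ is a sign pair and $|F|\le1$.
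2. Adding a positive multiple of the identity preserves monotonicity. Thus $\mathbb E[(\sigma-\mu)\tilde v]\le0$.
3. The minimizer is unique, so it is odd by symmetry. On the grid, $\varphi_k(v)=\operatorname{sgn}(v)\mathbb I[|v|\ge k\gamma]$. Hence $F=\sum_k\lambda_k\varphi_k$ with $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$, which gives $\mathbb E[\mu e]\le\varepsilon$.

Now write

$$\mathbb E|e|=\mathbb E[\mu e]+\mathbb E[(\sigma-\mu)(e-v)]+\mathbb E[(\sigma-\mu)(v-\tilde v)]+\mathbb E[(\sigma-\mu)\tilde v].$$

The four terms are at most $\varepsilon$, $\|e-v\|_\star$, $\gamma$ and $0$. The third bound uses $\mathbb E|\sigma-\mu|=1-\mathbb E\mu^2\le1$. $\square$

**Proof of Lemma 12.** Put $K=\tau|\mathcal G_0|$. We have $|a_j|\le2G$. Applying (3) at $z_j$ and at $z'_j$ gives $\sum_{g,k}\pi_j(g,k)a_j(g,k)=0$.

By Hoeffding's lemma, the potential $\sum_{g,k}\exp(\eta\sum_{i\le j}a_i(g,k))$ grows by a factor of at most $\exp(2\eta^2G^2)$ per round. It starts at $K$, so for all $(g,k)$,

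$$\sum_ja_j(g,k)\le\frac{\log K}\eta+2\eta G^2\tau=2G\sqrt{2\tau\log K}.$$

Given the earlier rounds, $a_j(g,k)$ has mean $\mathbb E_P[\varphi_k(g-f_j)(r-f_j)]$ and lies in an interval of length $4G$. The Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-\delta$, for all $(g,k)$,

$$\frac1\tau\sum_j\mathbb E_P[\varphi_k(g-f_j)(r-f_j)]\le4G\sqrt{2\log(K/\delta)/\tau}.$$

Fix such data and any $g\in\mathcal G_0$. Draw $j$ uniformly and $z\sim P$ independently, and apply Lemma 11 to $e=(r-f_j)(z)$ and $v=(g-f_j)(z)$. Convexity gives $\|r-\widehat r\|_1\le\mathbb E|e|$. Finally, $\gamma=G/\tau\le G\sqrt{\log(K/\delta)/\tau}$ and $4\sqrt2+1<7$. $\square$

**Proof of Lemma 13.** We use the Sudakov minoration for Bernoulli processes (Talagrand, 2021, Chapter 6). It provides a universal $C_0$ with the following property. If $v_1,\dots,v_m\in[-G,G]^\tau$ have pairwise Euclidean distances at least $s$, and $\epsilon$ is a vector of independent fair signs, then

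$$C_0\,\mathbb E\max_i\langle\epsilon,v_i\rangle\ge\min\{s\sqrt{\log m},\ s^2/G\}.$$

Let $\widehat{\mathfrak R}$ be the empirical Rademacher complexity of $\mathcal G$ on $S_0$. By contraction, the class of functions $(g-g')^2$ has complexity at most $4G\mathfrak R_\tau(\mathcal G)$. Symmetrization and McDiarmid's inequality therefore give, with probability at least $1-\delta$,

$$G\widehat{\mathfrak R}\le\rho^2,\qquad\|g-g'\|_2^2\le\|g-g'\|^2_{L^2(S_0)}+8\rho^2\quad\text{for all }g,g'\in\mathcal G.\tag5$$

Set $\alpha^2=2C_0\rho^2$. For an $\alpha$-separated subset of $\mathcal G$ of size $m$ in $L^2(S_0)$, the minoration gives

$$\min\{\alpha\sqrt{\log m/\tau},\ \alpha^2/G\}\le C_0\widehat{\mathfrak R}\le\alpha^2/(2G).$$

Thus $G\sqrt{\log m/\tau}\le\alpha/2$. A maximal separated set then has $\Gamma\le3\alpha/2$, so $\Gamma(\mathcal G_0)\le3\alpha/2+G/\sqrt\tau=O(\rho)$. The second inequality in (5) finishes the proof. $\square$

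**Proof of Lemma 14.** Let $P_m$ be the empirical measure, and consider $\sup_{h,h'}(P-P_m)[f(\ell_{h'}-\ell_h)]$. Its expectation is at most $4G\mathfrak R_m(\ell\circ\mathcal H)$, by symmetrization and contraction. Changing one sample changes it by at most $2GU/m$. By McDiarmid's inequality, it is at most $\Delta_m(\delta)$ with probability at least $1-\delta$.

On that event, $\mathbb E_P[f(\ell_{\widehat h}-\ell_h)]\le\Delta_m(\delta)$ for every $h$. The claim follows from $|\bar\ell_h|\le U/2$ and the identity

$$L(\widehat h)-L(h)=\mathbb E_P[(r-f)\bar\ell_{\widehat h}]-\mathbb E_P[(r-f)\bar\ell_h]+\mathbb E_P[f(\ell_{\widehat h}-\ell_h)].\qquad\square$$

### C. Proofs of Theorems 6 and 7

**Proof of Theorem 6.** Apply Lemmas 12–14 with $\delta/3$. The function $\widehat r$ is independent of $S_2$, so (4) gives

$$\mathcal E(\widehat h)\le U\|r-\widehat r\|_1+\Delta_{n'}(\delta/3).$$

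Lemma 12 proves the finite case.

For infinite $\mathcal G$, combine it with Lemma 13 and the inequality $\|r-g'\|_\star\le\|r-g\|_\star+\|g-g'\|_2$. The remaining quantity $\sqrt{\log(3\tau/\delta)/\tau}$ is $O((\log(6/\delta)/\tau)^{1/4})$ when $\log(6/\delta)\le\tau$. In the opposite case, the theorem follows from $\mathcal E\le U$. $\square$

**Proof of Theorem 7.** Each estimate averages $m_0$ fresh variables in $[-2G,2G]$ with mean $\mathbb E_P[(r-f)\phi]$. By Hoeffding's inequality and union bounds, with probability at least $1-\delta$, all estimates are accurate to within $\varepsilon$ and (4) holds in every round with $\Delta_{m_1}(\delta/(2\nu))$. We work on this event.

An update uses a test with $\mathbb E_P[(r-f)\phi]>\varepsilon$ and $|\phi|\le1$. Clipping cannot increase the distance to $r\in[0,G]$, so each update lowers $\|r-f\|_2^2$ by at least $\varepsilon^2$. This quantity starts at $\|r\|_2^2\le G$. The stopping condition is therefore met within $\nu$ rounds.

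At that point, every test has true value at most $3\varepsilon$. Lemma 11 gives $\|r-f\|_1\le\min_g\|r-g\|_\star+4\varepsilon$. The loss test gives $\mathbb E_P[(r-f)\bar\ell_h]\le3U\varepsilon/2$. Training on the output weights returns this same $h$, so (4) proves the theorem. $\square$

### D. Proof of Theorem 8

Set $\zeta=\min\{b,\varepsilon/5\}$ and $M=\lceil N^2/\zeta^4\rceil$. Take $\kappa=1$ in (a) and (b), and $\kappa=2$ in (c). We prove each probability bound for a randomly drawn instance. Averaging then yields a fixed instance.

**The source and the models.** Under $P$, let $\mathbf x$ be uniform on $[0,1)^3$ and $y$ an independent fair sign. Any function $e(\mathbf x)\in[-1,1]$ defines a density ratio $1+ye(\mathbf x)$. It preserves the input marginal and gives $\mathbb E_Q[y\mid\mathbf x]=e(\mathbf x)$.

We identify a model with its logit $s$, whose loss is $\log(1+\exp(-ys(\mathbf x)))$. This loss is 1-Lipschitz in $s$, and for $|s|\le U$ it lies in an interval of length $U$. For a sign-valued function $\psi$,

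$$L(U\psi)=\text{const}-\tfrac U2\mathbb E[e\psi],\qquad Q(y\ne\psi)=\tfrac12-\tfrac12\mathbb E[e\psi].\tag6$$

By (6), the calculations below prove the zero-one claims as well.

**The pattern.** Couple $R$ with a sign pair so that

$$V:=\mathbb E[R|\sigma-\kappa\mu|]\ge\|R\|_{[\kappa]}-\zeta.$$

Put $X=R\operatorname{sgn}(\sigma-\kappa\mu)$, and multiply $(X,\mu,\sigma)$ by one independent fair sign. Then $(\mu,\sigma)$ is still a sign pair, $|X|$ has the law of $R$, and

$$\mathbb EX=\mathbb E\sigma=0,\qquad\mathbb E[X(\sigma-\kappa\mu)]=V.$$

Realize this triple on the uniform square $(a,t)\in[0,1)^2$ as follows. Let $\mu(a)$ be the quantile function of $\mu$. Let $\sigma(a,t)=1$ exactly when $t<(1+\mu(a))/2$. On each of the two resulting $t$-intervals, let $X(a,t)$ be the rescaled conditional quantile function of $X$ given $(\mu,\sigma)$.

Define $\bar X(a)=\int_0^1X(a,t)\,dt$ and $\xi=X-\bar X$. Then

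$$|\xi|\le\tfrac12,\quad\int_0^1\xi(a,t)\,dt=0,\quad\mathbb E[\bar X\sigma]=\mathbb E[X\mu],\quad\mathbb E[\xi\sigma]=\mathbb E[X(\sigma-\mu)].\tag7$$

**The targets.** Divide the cube into $M$ equal blocks according to $x_2$. For $\theta\in[0,1)^M$ and a function $F$ on the square, define

$$F^\theta(\mathbf x)=F\big(x_1,\ (Mx_2+\theta_i)\bmod1\big)\quad\text{on block }i.$$

Each block thus carries an exact copy of the pattern. For $\omega\in\{\pm1\}$, set

$$g_\omega=1+y\big(\tfrac12-\omega\bar X(x_1)\big),\qquad e=\tfrac12+\omega\xi^\theta,\qquad r=1+ye.$$

These ratios lie in $[0,2]$, and $\mathcal G=\{g_{+1},g_{-1}\}$ does not depend on $N$ or $n$. Since $r-g_\omega=y\omega X^\theta$, the residual has the required law.

Draw $\omega$ and $\theta$ independently and uniformly. We include the selector's random seed in the data. Let $I$ be the set of blocks containing a recent input, and let $\mathcal A$ be the event that the recent inputs lie in distinct blocks. Then $|I|\le N$ and $\Pr(\mathcal A)\ge1-N^2/M\ge1-\zeta$.

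The posterior density of $(\omega,\theta)$ is proportional to $\prod_{z\in D_T}r(z)$. This has two consequences.

- **(F1)** Given the data and $\omega$, the shifts $(\theta_i)_{i\notin I}$ are independent and uniform, because the product does not involve them.
- **(F2)** On $\mathcal A$, given the data and $(\theta_i)_{i\notin I}$, the sign $\omega$ is fair. Indeed, by (7), integrating the product over $(\theta_i)_{i\in I}$ gives $\prod_{(\mathbf x,y)\in D_T}(1+y/2)$ for either sign.

**Part (a).** Let $\mathcal H=\{U\omega'\sigma^{\theta'}:\omega'\in\{\pm1\},\ \theta'\in[0,1)^M\}$, which does not depend on $(\omega,\theta)$. Let $U\widehat\psi$ be any member chosen from the data.

All members have mean zero, and $\mathbb E[e\,\omega\sigma^\theta]=V$ by (7). Thus (6) gives

$$\mathcal E(\widehat h)\ge\tfrac U2(V-Z),\qquad Z=\frac1M\sum_{i=1}^MZ_i,$$

where $Z_i$ is the average of $\omega\xi^\theta\widehat\psi$ over block $i$. We have $|Z_i|\le1/2$. By (F1) and (7), the $Z_i$ with $i\notin I$ are conditionally independent and centered. Hence

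$$\mathbb E|Z|\le\frac N{2M}+\frac1{2\sqrt M}\le\zeta^2.$$

By Markov's inequality, $\mathcal E(\widehat h)\ge\frac U2(\|R\|_\star-2\zeta)$ with probability at least $1-\zeta$.

On $m$ points, each shift $\theta_i'$ produces at most $2m$ sign patterns. So $\mathcal H$ produces at most $2(2m)^M$ patterns. Contraction and Massart's finite-class lemma give $\mathfrak R_m(\ell\circ\mathcal H)\le2U\sqrt{M\log(2m)/m}$.

**The hypothesis space for (b) and (c).** Below we choose a sign-valued function $\psi$, determined by $(\omega,\theta)$, such that $e\psi$ has the same average $V'$ on every block. For $J\subseteq[M]$, let $\psi_J$ equal $\psi$ on the blocks in $J$ and $-\psi$ elsewhere. Draw $s_0$ independently and uniformly from $\mathcal S=[(1-\zeta)U,U]$, and set

$$\mathcal H=\{s_0\psi\}\cup\{s\psi_J:s\in\mathcal S,\ |J|\le N\}.$$

This class lies in the convex hull of at most $2^{M+2}$ functions bounded by $U$. Contraction and Massart's lemma give $\mathfrak R_m(\ell\circ\mathcal H)\le3U\sqrt{M/m}$.

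By (6) and the Lipschitz property, every member of the form $s\psi_J$ satisfies

$$\mathcal E(s\psi_J)\ge UV'(1-|J|/M)-2\zeta U\ge U(V'-3\zeta).\tag8$$

Define

$$A=\sum_{t:\ \mathbf x_t\text{ outside the blocks in }I}w_ty_t\psi(\mathbf x_t).$$

The weighted loss of $s_0\psi_I$ minus that of $s_0\psi$ equals $s_0A$. If $W\ne0$, the weighted loss of $s\psi_I$ is strictly convex in $s$, so it has a unique minimizer in $\mathcal S$. Because the selector is blind, this minimizer does not depend on $s_0$, and so it differs from $s_0$ almost surely.

Consequently, if $A\le0$ and $W\ne0$, then almost surely $s_0\psi$ is not a minimizer, and every minimizer satisfies (8). If $W=0$, every $s\psi_J$ is a minimizer. It remains to choose $\psi$ and bound $\Pr(A\le0)$.

**Part (b).** Take $\psi=\omega\sigma^\theta$, so that $V'=V$. Then $A$ is $\omega$ times a function of the data and $(\theta_i)_{i\notin I}$. By (F2), $\Pr(A\le0)\ge(1-\zeta)/2$. Equation (8) gives excess risk at least $U(\|R\|_\star-4\zeta)$.

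**Part (c).** Put $\lambda=4b$. Choose $\chi:[0,\lambda)\to\{\pm1\}$ with

$$\int_0^\lambda\chi=-2\big((1-\lambda)\mathbb E[X\mu]+\zeta\big).$$

This is possible because the right side has absolute value at most $2(b+\zeta)\le\lambda$. Let $\psi=\chi(x_3)$ where $x_3<\lambda$, and $\psi=\omega\sigma^\theta$ elsewhere. By (7) and $\mathbb EX=\mathbb E\sigma=0$, on each block,

$$V'=(1-\lambda)\mathbb E[X(\sigma-\mu)]+\tfrac12\int_0^\lambda\chi=(1-\lambda)V-\zeta,$$

$$\mathbb E_P[g_{-\omega}\,y\psi\mid\text{block}]=(1-\lambda)\mathbb E[X\mu]+\tfrac12\int_0^\lambda\chi=-\zeta.$$

The variable $g_{-\omega}y\psi$, multiplied by the indicator of one block, has mean $-\zeta/M$ and second moment at most $4/M$. Suppose $n\ge4M^2/\zeta^3$. By Chebyshev's inequality and a union bound, its sum over $D_S$ is negative for every block, with probability at least $1-\zeta$.

By (F2), the selector uses $g_{-\omega}$ with probability at least $(1-\zeta)/2$. Blocks outside $I$ contain only old samples, so $A\le0$ when both events occur. Thus, with probability at least $\frac12-\frac32\zeta$, equation (8) gives excess risk at least $U((1-4b)\|R\|_{[2]}-5\zeta)$. $\square$

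### E. Proof of Corollary 9

(a) Theorems 6 and 7 give attainability. For necessity, apply Theorem 8 with $R$ distributed as $|u|$ and $b=1/4$. Use its class $\mathcal G$ in Definition 2, with $G=2$ and $\delta=1/4$. The complexity bound in Theorem 8 does not depend on $n$, so both statements apply for large $n$.

Their events have probabilities summing to more than one, so they intersect. For blind selectors this gives $\Psi(u)+\varepsilon\ge\|u\|_\star-\varepsilon$. For informed selectors it gives the same inequality with the right side halved. Let $\varepsilon\to0$.

(b) Lemma 5(a) and part (a) give the upper bounds. For the lower bounds, choose a bounded $R$ that is nearly extremal in Lemma 5(a), and rescale it into $[0,b]$. Repeat the argument of part (a) with the relevant case of Theorem 8. In the in-class case, finally let $b\to0$.

(c) By part (b), Lemma 5(b) and monotonicity of $L^p$ norms, it only remains to show that in-class selectors attain $\|\cdot\|_2$. Let $\widehat g$ minimize the empirical version of $\mathbb E_Pg^2-2\mathbb E_Qg$ over the finite class $\mathcal G$. By Hoeffding's inequality, for large $N$ and $n$,

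$$\|r-\widehat g\|_2\le\min_g\|r-g\|_2+\varepsilon/2$$

with probability at least $1-\delta/2$. Weight $D_S$ by $\widehat g$ and $D_T$ by zero. Lemma 14, with a union bound over $\mathcal G$, completes the proof. $\square$
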